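# Fractional and Randomized Winners: A Counterexample and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents vote independently at random, the winner of the expected profile is a natural prediction of the outcome. The main theorem of Mohsin et al. (COMSOC 2021) asserts that, for any anonymous rule with $m$ alternatives, $n$ agents and margin of victory at least $d$, this prediction fails with probability at most $2m!\exp(-d^2/(d+2n))$. We show that the theorem is false in this generality for every $m\ge5$. We then give short proofs of the asserted bound for every anonymous rule when $m\le4$, and for positional scoring rules, maximin, Copeland, STV and Kemeny, with fixed tie-breaking orders, for every $m$. For arbitrary anonymous rules, the bound becomes true when $2m!$ is replaced by $e^{(m!-1)/6}$, and no replacement smaller than $e^{m!/20}$ works.

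## 1 Introduction

Suppose a club must choose a venue for its annual meeting, and the organizer has a probabilistic model of each member's ranking of the venues. She could simulate many elections and pick the most frequent winner. She could also split each member's vote according to the model and hold a single election with fractional votes. Will the two methods agree?

The second method is the aggregation step in the group decision-making framework of Mohsin et al. [9]. It raises the following question.

*How large a margin makes the fractional winner likely to win the randomized election?*

Let $F$ be the fractional profile, $H$ the randomized profile, and $\mathrm{MoV}$ the margin of victory. Theorem 5.9 of [9] asserts that, for every anonymous rule $r$ and every $d\ge0$,

$$
\mathrm{MoV}(F,r)\ge d\quad\Longrightarrow\quad \Pr[r(H)\ne r(F)]\le 2m!\,\exp\Big(-\frac{d^2}{d+2n}\Big).\tag{$\star$}
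$$

**Our Contributions**

We do not prove $(\star)$ at its stated strength, because **it is false**. For every $m\ge5$, we give an instance in which the right-hand side is below $0.6$ and the fractional winner loses with probability one (Section 4).

We then prove the following (Section 5).

1. For **every anonymous rule**, $(\star)$ holds with $e^{(m!-1)/6}$ in place of $2m!$. The exponent of this prefactor is optimal up to a constant factor. Together with the counterexample, this shows that the original theorem holds exactly when $m\le4$.
2. For every anonymous rule, $(\star)$ holds **without the factor $m!$** under the stronger hypothesis that the margin is at least $d$ in the maximum norm. This is the hypothesis that the argument in [9] needs.
3. For **positional scoring rules, maximin, Copeland, STV and Kemeny** with fixed tie-breaking orders, $(\star)$ holds as stated for every $m$. The list contains each specific rule analyzed in [9].

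The first two results come from one variance computation, with no union bound. The third comes from separating $F$ from a convex set by a hyperplane. The only tail bound used is the bounded differences inequality.

## 2 Related Work and Discussions

The proof in [9] applies a multiplicative Chernoff bound to each ranking and takes a union bound. Section 4 explains why this does not suffice. We are not aware of an earlier correction.

The closest voting result is due to Bhattacharyya and Dey [2], who predict winners from uniformly sampled votes under a margin assumption. For general homogeneous rules they also argue ranking by ranking, but divide the permitted error by $2m!$. Their sharper results use a structural lemma about the margin for each rule. Our argument for specific rules only counts convex pieces. Kahng et al. [5] study the related question of which rules are robust to errors in predicted preferences.

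Our tools are known. Berend and Kontorovich [1, Theorem 2] control the $\ell_1$ error of an i.i.d. empirical distribution by bounding its mean and applying McDiarmid's inequality [8]. Theorem 5.1 follows their method for non-identical agents. The principle that convex sets admit large-deviation bounds without a prefactor is classical; see Csiszár [3]. Mardia et al. [7] combine it with a union bound, as we do in Theorem 5.3. Descriptions of voting rules by hyperplanes and polyhedra appear in Mossel, Procaccia and Rácz [10] and in Xia [12].

Qian et al. [11] refute a dimension-free $\ell_1$ concentration bound from reinforcement learning by examining the uniform distribution. Proposition 4.2 uses the same idea and the same limiting mean.

## 3 Preliminaries

**Fractional and Randomized Profiles.** There are $n\ge1$ agents and a set $\mathcal A=\{a_1,\dots,a_m\}$ of $m\ge2$ alternatives. The set $\mathcal L(\mathcal A)$ of rankings has size $K=m!$. Agent $i$ draws a ranking from a distribution $\pi_i$. The draws are independent, as the argument in [9] also requires. Let $H(\sigma)$ count the agents who draw $\sigma$, and put $F=\sum_i\pi_i=\mathbb EH$. Both vectors lie in

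$$\Delta=\Big\{x\in\mathbb R^{\mathcal L(\mathcal A)}: x\ge0,\ \sum_\sigma x(\sigma)=n\Big\}.$$

Every $x\in\Delta$ is the fractional profile of some $n$ agents: give each of them the distribution $x/n$.

**Voting Rules.** An anonymous rule is a map $r:\Delta\to\mathcal A$. Let $D_x(b,c)$ be the weight in $x$ of rankings with $b\succ c$, minus the weight of those with $c\succ b$. We say that $b$ *beats* $c$ if $D_x(b,c)>0$. Three types of rule select an alternative $b$ with the highest score:

- A *positional scoring rule* uses the score $\sum_\sigma x(\sigma)s_{\sigma(b)}$, where $\sigma(b)$ is the position of $b$ and $s$ is a fixed vector.
- *Maximin* uses $\min_{c\ne b}D_x(b,c)$.
- *Copeland* uses the number of alternatives that $b$ beats.

*STV* repeatedly removes an alternative with the lowest plurality score among those remaining. *Kemeny* selects the top alternative of a ranking $\tau$ maximizing $\sum_{b\succ_\tau c}D_x(b,c)$. These rules break ties by a fixed order on alternatives, or on rankings in the case of Kemeny.

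**Definition 3.1 (Losing Set and Margins).** The *losing set* is $B=\{x\in\Delta:r(x)\ne r(F)\}$. Define

$$\mathrm{MoV}(F,r)=\inf_{x\in B}\tfrac12\|x-F\|_1,\qquad \mathrm{MoV}_\infty(F,r)=\inf_{x\in B}\|x-F\|_\infty,$$

with $\inf\emptyset=\infty$.

The first quantity is the margin of [9, Definition 5.1], written as an infimum because a minimum need not exist. It is not random, so the conditioning on $\mathrm{MoV}(F,r)\ge d$ in [9] is simply the hypothesis of $(\star)$.

Write $t_+=\max(t,0)$. For $x\in\Delta$, the coordinates of $x-F$ sum to zero, so

$$\|x-F\|_\infty\le\tfrac12\|x-F\|_1=\sum_\sigma\big(F(\sigma)-x(\sigma)\big)_+.\tag{1}$$

In particular, $\mathrm{MoV}_\infty\le\mathrm{MoV}$.

**Bounded Differences [8].** Let $Z$ be a function of $n$ independent random variables that changes by at most $c$ when one variable is changed. Then, for $t\ge0$,

$$\Pr[Z\ge\mathbb EZ+t]\le\exp\Big(-\frac{2t^2}{nc^2}\Big).\tag{2}$$

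For sums, this is Hoeffding's inequality [4].

**Separation [6, Section 2.5.1].** If $U,V\subseteq\mathbb R^K$ are nonempty, disjoint and convex, there is $w\ne0$ with $\langle w,u\rangle\le\langle w,v\rangle$ for all $u\in U$ and $v\in V$.

## 4 Counterexamples

The last step of the proof in [9] concludes that $r(H)=r(F)$ from $\|H-F\|_\infty\le d$ and $\mathrm{MoV}(F,r)\ge d$. However, the margin limits the *total* weight that may be moved, and small errors on many rankings can add up to more than $d$. The next theorem shows that no other argument can close this gap.

**Theorem 4.1.** *For every $m\ge2$, there are an anonymous rule $r$ and $n=m!/2$ agents with*

$$\mathrm{MoV}(F,r)=m!/4\qquad\text{and}\qquad\Pr[r(H)\ne r(F)]=1.$$

*Consequently, any function of $m$ that can replace $2m!$ in $(\star)$ for all anonymous rules is at least $e^{m!/20}$, and $(\star)$ is false for every $m\ge5$.*

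The agents in this example have uniform preferences, which is the Plackett–Luce model with equal parameters. The rule is unchanged when all weights are multiplied by a positive constant.

Restricting attention to large electorates does not rescue the statement.

**Proposition 4.2.** *For every $m\ge5$ and all sufficiently large $n$, depending on $m$, there are an anonymous rule and a value of $d$ for which $(\star)$ fails with uniform preferences.*

## 5 Guarantees for Randomized Preferences

### 5.1 Arbitrary Anonymous Rules

If the winner changes, the distance from $H$ to $F$ is at least the margin. We treat this distance as a single random variable.

**Theorem 5.1.** *Given $m$ alternatives, $n$ independent agents, any anonymous rule $r$ and any $d\ge0$:*

*(a) If $\mathrm{MoV}(F,r)\ge d$, then $\Pr[r(H)\ne r(F)]\le e^{(m!-1)/6}\,e^{-d^2/(2n)}$.*

*(b) If $\mathrm{MoV}_\infty(F,r)\ge d$, then $\Pr[r(H)\ne r(F)]\le 2\,e^{-d^2/(2n)}$.*

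Part (b) improves what the calculation in [9] establishes by a factor of at least $m!$.

For $m=2,3,4$, the prefactor in (a) is less than $1.2$, $2.4$ and $46.3$ respectively, while $2m!$ equals $4$, $12$ and $48$. Since $d^2/(2n)\ge d^2/(d+2n)$, Theorems 4.1 and 5.1 give the exact range of the original theorem.

**Corollary 5.2.** *The implication $(\star)$ holds for all anonymous rules, all $n$, all $\pi_1,\dots,\pi_n$ and all $d\ge0$ if and only if $m\le4$.*

### 5.2 Common Voting Rules

**When Does the Original Bound Hold for Every $m$?** To reach a distant convex set, $H$ must deviate in one fixed direction, whatever the dimension. It is therefore enough that the losing set have few convex pieces.

**Theorem 5.3.** *Given $m$ alternatives, $n$ independent agents and an anonymous rule $r$, suppose that the losing set is a union of at most $N$ convex sets, where $N\ge1$. If $\mathrm{MoV}(F,r)\ge d\ge0$, then*

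$$\Pr[r(H)\ne r(F)]\le N e^{-2d^2/n}.$$

*In particular, $(\star)$ holds whenever $N\le(2m!)^4$.*

**Corollary 5.4.** *For the following rules with fixed tie-breaking orders, Theorem 5.3 applies with the indicated $N$. Each of them satisfies $(\star)$ for all $m$, $n$, $\pi_1,\dots,\pi_n$ and $d\ge0$.*

| Rule | $N$ |
|---|---|
| Any positional scoring rule | $m-1$ |
| Maximin | $(m-1)^2$ |
| Copeland | $(m-1)4^{m-1}$ |
| STV, Kemeny | $m!$ |

All remaining proofs are in Appendix A.

## 6 Discussion and Future Work

The guarantee claimed in [9] is valid for the specific rules analyzed there, but anonymity alone does not imply it.

The same issue affects Theorem 5.10 of [9], read as saying that a margin of $C(m\log m+\sqrt n)$, for an absolute constant $C$, gives success probability at least $1/2$. For large $m$, the instance in Theorem 4.1 exceeds this margin and has success probability zero. For the rules in Corollary 5.4, a margin of $\sqrt{(n/2)\ln(2N)}$ is sufficient.

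We have not optimized the values of $N$. It would be interesting to find the best dependence on $m$ for individual rules, particularly STV and Kemeny.

## A Various Proofs

### Proof for Theorem 4.1

*Proof.* Take $n=K/2$ agents with uniform preferences, so that $F(\sigma)=1/2$ for all $\sigma$. Let $r(x)=a_1$ if more than $K/2$ rankings have positive weight in $x$, and let $r(x)=a_2$ otherwise. Then $r(F)=a_1$. The agents draw at most $K/2$ distinct rankings, so $r(H)=a_2$ always.

Every $x\in B$ vanishes on at least $K/2$ rankings, so (1) gives $\frac12\|x-F\|_1\ge K/4$. Equality holds when $x$ gives weight $1$ to exactly half of the rankings. Hence $\mathrm{MoV}(F,r)=K/4$.

For $d=K/4$ we have $d^2/(d+2n)=K/20$, so any valid prefactor is at least $e^{K/20}$. The function $2Ke^{-K/20}$ decreases for $K\ge20$. If $m\ge5$, then $K\ge120$, and the right-hand side of $(\star)$ is at most $240e^{-6}<0.6$. ∎

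### Proof for Proposition 4.2

*Proof.* Take uniform preferences, and put $d=0.35\sqrt{nK}$ and $Z=\frac12\|H-F\|_1$. Let $r(x)=a_2$ if $\frac12\sum_\sigma|x(\sigma)-n/K|\ge d$, and let $r(x)=a_1$ otherwise. Then $\mathrm{MoV}(F,r)\ge d$, and the winner changes exactly when $Z\ge d$.

Each $(H(\sigma)-n/K)/\sqrt n$ has variance $(K-1)/K^2$ and converges in distribution to a centered normal variable with that variance. The second moments are bounded, so the first absolute moments converge too. Summing over $\sigma$ and using $K\ge120$,

$$\lim_{n\to\infty}\frac{\mathbb EZ}{\sqrt n}=\sqrt{\frac{K-1}{2\pi}}>0.397\sqrt K>0.35\sqrt K+\frac12 .$$

Thus $d\le\mathbb EZ-\sqrt n/2$ for large $n$. Changing one vote changes $Z$ by at most $1$, so (2) applied to $-Z$ gives

$$\Pr[Z\ge d]\ge1-e^{-1/2}>0.39.$$

The right-hand side of $(\star)$ tends to $2Ke^{-0.06125K}\le240e^{-7.35}<0.16$. ∎

### Proof for Theorem 5.1

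*Proof.* By independence and $\|\pi_i\|_2^2\ge1/K$,

$$\mathbb E\|H-F\|_2^2=\sum_{i}\sum_\sigma\pi_i(\sigma)\big(1-\pi_i(\sigma)\big)\le n(1-1/K).$$

Let $Z=\frac12\|H-F\|_1$ in case (a) and $Z=\|H-F\|_\infty$ in case (b), and put $\mu=\mathbb EZ$. Since $\|\cdot\|_1\le\sqrt K\|\cdot\|_2$ and $\|\cdot\|_\infty\le\|\cdot\|_2$, we have $\mu^2\le n(K-1)/4$ in case (a) and $\mu^2\le n$ in case (b).

In both cases, $r(H)\ne r(F)$ implies $Z\ge d$, and changing one vote changes $Z$ by at most $1$. Put $t=(d-\mu)_+$. Then

$$d^2\le(t+\mu)^2+\tfrac13(3t-\mu)^2=4t^2+\tfrac43\mu^2 .$$

By (2), or trivially if $t=0$,

$$\Pr[Z\ge d]\le e^{-2t^2/n}\le e^{2\mu^2/(3n)}\,e^{-d^2/(2n)}.$$

The prefactor is at most $e^{(K-1)/6}$ in case (a) and at most $e^{2/3}<2$ in case (b). ∎

### Proof for Theorem 5.3

*Proof.* The case $d=0$ is trivial, so let $d>0$. Let $C$ be a nonempty convex piece of $B$. By the margin hypothesis, $C-F$ is disjoint from the ball $\{y:\|y\|_1<2d\}$. Separation gives a vector $w$, which we scale so that $\|w\|_\infty=1$, with

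$$\langle w,x-F\rangle\ge\sup_{\|y\|_1<2d}\langle w,y\rangle=2d\qquad\text{for all }x\in C.$$

The variable $\langle w,H\rangle$ is a sum of $n$ independent terms in $[-1,1]$ and has mean $\langle w,F\rangle$. So (2), with $c=2$ and $t=2d$, gives $\Pr[H\in C]\le e^{-2d^2/n}$. Summing over the pieces,

$$p:=\Pr[r(H)\ne r(F)]\le Ne^{-2d^2/n}.$$

If $N\le(2K)^4$, then, because $p\le1$,

$$p\le p^{1/4}\le2Ke^{-d^2/(2n)}\le 2Ke^{-d^2/(d+2n)}.\qquad∎$$

### Proof for Corollary 5.4

*Proof.* Let $a=r(F)$. Each piece below is a subset of $\Delta$ defined by strict or weak linear inequalities, and is therefore convex.

For $b\ne a$, let $u\rhd_b v$ mean $u\ge v$ if ties favor $b$ over $a$, and $u>v$ otherwise. For the three score-based types of rule, $x\in B$ exactly when $\mathrm{score}(b)\rhd_b\mathrm{score}(a)$ for some $b\ne a$. Fix one of the $m-1$ choices of $b$.

- *Positional scoring rules.* The condition is a single linear inequality, which gives one piece.
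- *Maximin.* The condition holds exactly when there is $c\ne a$ such that $D_x(b,c')\rhd_bD_x(a,c)$ for all $c'\ne b$. Each of the $m-1$ choices of $c$ gives one piece.
- *Copeland.* Prescribe the exact sets $S\subseteq\mathcal A\setminus\{b\}$ and $T\subseteq\mathcal A\setminus\{a\}$ of alternatives beaten by $b$ and by $a$, subject to $|S|\rhd_b|T|$. Each choice imposes conditions of the form $D_x(\cdot,\cdot)>0$ or $D_x(\cdot,\cdot)\le0$. This gives at most $4^{m-1}$ pieces.

For *STV*, prescribe an elimination order whose survivor is not $a$. The remaining alternatives in each round are then fixed, so their plurality scores are linear in $x$. Each prescribed elimination is a system of comparisons between these scores. For *Kemeny*, prescribe the selected ranking, with top alternative other than $a$, and compare its linear objective with that of every other ranking. Each of these two rules gives at most $K$ pieces.

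Since $m-1\le K$ and $2^{m-1}\le K$, every value of $N$ in the table is at most $K^3\le(2K)^4$. Theorem 5.3 now gives $(\star)$. ∎
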